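\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\qdisc}{\mathrm{QDisc}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{The Worst-Case Quantum Discrepancy of Projection Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Q(N,M)$ be the largest quantum discrepancy of $M$ orthogonal projections in $\bb C^N$. Alishahi, Rajaee and Rajaei proved that $Q(N,M)=O(\sqrt{N+\log M})$, and that this order is correct when $M$ lies between linear and exponential in $N$. We determine $Q(N,M)$ up to an additive absolute constant for all $M\geq N$. It equals $\sqrt{N/4+(\log M)/2}+O(1)$ as long as $\log M\leq N^2/8$, and beyond that point it follows a different explicit law, which saturates at $N/2+O(1)$. For $M<N$ the formula holds with error $O(\sqrt{N/M})$, so it is asymptotically exact whenever both $N$ and $M$ tend to infinity.

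We also study small systems. For $M\leq c(N/\log N)^{4/5}$, with $c$ a small absolute constant, we show that $Q(N,M)^2=N/4-\Theta(N/\sqrt M)$, which beats the random coloring. Finally, $Q(N,M)$ has order $\min\{N,\sqrt{N+\log M}\}$ for every $M\geq 3$, whereas $Q(N,2)=1$.
\end{abstract}

\section{Introduction}
\subsection{The Extremal Problem for Quantum Discrepancy}

In 1985, Spencer~\cite{Spencer} showed that any $M\geq N$ subsets of an $N$-element set admit a red-blue coloring in which every subset has imbalance $O(\sqrt{N\log(2M/N)})$. This is optimal up to a constant factor for $M\leq 2^N$. The present paper concerns the same extremal question for the non-commutative discrepancy introduced by Alishahi, Rajaee and Rajaei~\cite{ARR}, where subspaces take the place of subsets.

\begin{definition}[\cite{ARR}]
A \emph{projection system} in $\bb C^N$ is a finite set $\cl P$ of orthogonal projections, and a \emph{quantum coloring} is a Hermitian $N\times N$ matrix $\chi$ with $\chi^2=I$. Put
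\begin{align*}
\chi(P)=\Big[\tr^2(\chi P)+\tfrac12\|[\chi,P]\|_2^2\Big]^{1/2},\qquad
\qdisc(\cl P)=\min_\chi\max_{P\in\cl P}\chi(P).
\end{align*}
\end{definition}

Here $[\chi,P]=\chi P-P\chi$, and $\|\cdot\|_p$ is the Schatten $p$-norm. If $\chi$ and $P$ are diagonal, then $\chi(P)$ is the usual imbalance of a set. Our object is
\begin{align*}
Q(N,M)=\sup\big\{\qdisc(\cl P):\ \cl P\text{ is a projection system in }\bb C^N,\ 1\leq|\cl P|\leq M\big\}.
\end{align*}
Throughout, $N\geq2$, logarithms are natural, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. A coloring means a quantum coloring.

The next subsection states the results and compares them with earlier work. Section~\ref{Sec: Terms} studies the two terms of $\chi(P)$ separately. Section~\ref{Sec: General} proves the main theorem, Section~\ref{Sec: Small} treats small systems, and Section~\ref{Sec: Conc} lists what remains open.

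\subsection{Main Results}

The bounds of~\cite{ARR} are $Q(N,M)\leq N$ and
\begin{align}
\label{eq: Old}
Q(N,M)=O\big(\sqrt{N+\log M}\big).
\end{align}
It is also shown there that \eqref{eq: Old} is tight, up to a factor depending on $b$, in the range $aN\leq M\leq e^{bN}$. We know of no later improvement of these bounds. The work on the matrix Spencer conjecture (see~\cite{AkbasSra}) deals with another problem, in which scalar signs are attached to given matrices.

Our main theorem replaces \eqref{eq: Old} by a formula. For $L\geq0$ define
\begin{align*}
\Lambda_N(L)=\begin{cases}
\sqrt{L/2},& L\leq N^2/8,\\[4pt]
\dfrac N2-\dfrac N4\exp\Big(\dfrac12-\dfrac{4L}{N^2}\Big),& L\geq N^2/8.
\end{cases}
\end{align*}

\begin{theorem}
\label{Thm: Main}
Let $N\geq 2$, $M\geq1$ and $\Lambda=\Lambda_N(\log M)$. Then
\begin{align}
\label{eq: Main}
Q(N,M)=\sqrt{\frac N4+\Lambda^2}+O\left(1+\sqrt{\frac NM}\right).
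\end{align}
More precisely,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $Q(N,M)^2\leq N/4+\Lambda^2+O(\Lambda+1)$ for all $M$;
\item $Q(N,M)^2\geq N/4+\Lambda^2-O(\Lambda+\log N)$ for $M\geq 2N$;
\item $Q(N,M)^2\geq N/4-O(N/\sqrt M)$ for all $M$, and $Q(N,M)^2\geq N/4$ for $M\geq2N$.
\end{enumerate}
\end{theorem}

The error in \eqref{eq: Main} is bounded when $M\geq N$. Moreover, the ratio of $Q(N,M)$ to the main term tends to $1$ whenever $\min\{N,M\}\to\infty$, with no relation required between $N$ and $M$.

\begin{example}
For $N\leq M\leq e^{\sqrt N}$ we get $Q(N,M)=\frac12\sqrt N+O(1)$. For $M=\lceil e^{bN}\rceil$, with $b>0$ fixed and $N$ large, we get $\frac12\sqrt{(1+2b)N}+O(1)$. The law changes at $M=\lceil e^{N^2/8}\rceil$, where the value is $N/4+O(1)$. The supremum over all $M$ is $N/2+O(1)$.
\end{example}

As in~\cite{ARR}, the upper bound uses a random coloring, and the lower bound uses random projections and a net. The new ingredient, which makes the two bounds meet, is Theorem~\ref{Thm: Tails}. For a random traceless coloring, it bounds the tail of $\tr(\chi P)$ for projections of every rank, and it shows that rank $N/2-1$ attains this bound up to a constant shift. The rate function appearing there was computed by Vivo, Majumdar and Bohigas~\cite{VMB}, for rank $N/2$ and in the limit $N\to\infty$; see also the large deviation principle of Hiai and Petz~\cite{HiaiPetz}. Such limit statements leave an error $o(N^2)$ in the exponent, which is far too large for our purpose. We obtain finite-dimensional estimates by applying a maximum principle to a differential equation of Basor, Chen and Ehrhardt~\cite{BCE}.

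For a projection of rank $\lfloor N/2\rfloor$, the random coloring typically gives $\chi(P)^2=N/4+O(1)$. Small systems admit better colorings.

\begin{theorem}
\label{Thm: Gain}
If $M^{5/4}\log(2M)\leq 10^{-7}N$, then
\begin{align*}
Q(N,M)^2\leq\frac N4-\frac{N}{200\sqrt M}.
\end{align*}
Hence $Q(N,M)^2=N/4-\Theta(N/\sqrt M)$ in this range.
\end{theorem}

In this range, therefore, the error term of \eqref{eq: Main} has the right order. Some restriction on $M$ is necessary, by the second statement of Theorem~\ref{Thm: Main}(iii). Theorem~\ref{Thm: Gain} is an analogue of Alon's theorem~\cite{Alon} that a large $d$-regular graph has a bisection which improves on the random one by a fraction of order $1/\sqrt d$.

For bounded $M$, Theorem~\ref{Thm: Main} gives no useful lower bound. Our last result settles the order of magnitude there as well.

\begin{theorem}
\label{Thm: Order}
We have $Q(N,1)=Q(N,2)=1$. For all $M\geq3$,
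\begin{align*}
Q(N,M)=\Theta\Big(\min\big\{N,\sqrt{N+\log M}\big\}\Big).
\end{align*}
\end{theorem}

\section{The Two Terms of Quantum Discrepancy}
\label{Sec: Terms}

Call a Hermitian matrix $X$ with $\|X\|_\infty\leq1$ a \emph{fractional coloring}, and put
\begin{align*}
T_P(X)=\tr(XP),\qquad C_P(X)=\tr P-\tr(XPXP).
\end{align*}
For a coloring $\chi$, expanding the commutator gives $C_P(\chi)=\frac12\|[\chi,P]\|_2^2$. Thus
\begin{align*}
\chi(P)^2=T_P(\chi)^2+C_P(\chi),\qquad 0\leq C_P(\chi)=C_{I-P}(\chi)\leq N.
\end{align*}
A \emph{uniform projection} of rank $r$ is the conjugate of a fixed projection of rank $r$ by a Haar unitary. For even $N$, a \emph{random balanced coloring} is the conjugate of a fixed traceless coloring by a Haar unitary. By cyclicity of the trace, the law of $(T_P(\chi),C_P(\chi))$ is the same whether we conjugate $P$ or $\chi$.

\subsection{Stability and Concentration}

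\begin{lemma}
\label{lem: Stable}
\begin{enumerate}[label=\textup{(\roman*)}]
\item For fractional colorings $X,Y$ and a projection $P$,
\begin{align*}
|T_P(X)-T_P(Y)|\leq\|X-Y\|_1,\qquad |C_P(X)-C_P(Y)|\leq2\|X-Y\|_1.
\end{align*}
\item For each coloring $\chi$ of $\bb C^{N+1}$ there is a coloring $\chi'$ of $\bb C^N$ such that, for all projections $P$ in $\bb C^N$,
\begin{align*}
|T_P(\chi')-T_{P\oplus0}(\chi)|\leq1,\qquad |C_P(\chi')-C_{P\oplus0}(\chi)|\leq2.
\end{align*}
In particular, $Q(N,M)\leq Q(N+1,M)+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $|\tr(AB)|\leq\|A\|_1\|B\|_\infty$. For (ii), let $X$ be the upper left $N\times N$ block of $\chi$. Then $T_{P\oplus0}(\chi)=T_P(X)$ and $C_{P\oplus0}(\chi)=C_P(X)$. Since $\chi^2=I$, the matrix $I-X^2$ has rank at most one, so at most one eigenvalue of $X$ differs from $\pm1$. Round it to a nearest sign to get $\chi'$, and apply (i). It follows that $\chi'(P)^2\leq(\chi(P\oplus0)+2)^2$.
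\end{proof}

We use concentration on the unitary group in the following form.

\begin{proposition}[{Meckes and Meckes~\cite[Appendix]{Meckes}}]
\label{prop: Meckes}
There is an absolute $c>0$ with the following property. If $F:\bb U(N)^k\to\bb R$ is $\kappa$-Lipschitz for the $\ell_2$-sum of the Hilbert--Schmidt metrics, then under Haar measure $\bb P[F\geq\bb EF+u]\leq\exp(-cNu^2/\kappa^2)$ for all $u>0$.
\end{proposition}

For a projection $\Pi$, the map $U\mapsto U\Pi U^*$ is $2$-Lipschitz. For fractional colorings $X,Y$, the real function $P\mapsto\tr(XPYP)$ is $2\sqrt N$-Lipschitz on projections. Hence there is an absolute $c_0>0$ such that independent uniform projections $P_1,\dots,P_k$ of any given rank satisfy
\begin{align}
\label{eq: Conc}
\bb P\left[\Big|\frac1k\sum_{i=1}^k\big(\tr(XP_iYP_i)-\bb E\tr(XP_iYP_i)\big)\Big|\geq u\right]\leq2e^{-c_0ku^2}.
\end{align}
We also need a mean value computed in~\cite[Section 3]{ARR}. If $\chi$ is a coloring and $U$ is Haar distributed, each off-diagonal entry of $U\chi U^*$ has mean square modulus $(N^2-\tr^2\chi)/(N(N^2-1))$. Therefore, for a uniform projection $P$ of rank $r$,
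\begin{align}
\label{eq: Mean}
\bb E\,C_P(\chi)=\frac{r(N-r)}{N^2-1}\cdot\frac{N^2-\tr^2\chi}{N}.
\end{align}

\subsection{The Tail of the Trace Term}

Write $n=N/2$. The inverse function of $\Lambda_N$ is
\begin{align*}
J(t)=\begin{cases}2t^2,&0\leq t\leq n/2,\\[2pt]
\dfrac{n^2}2+n^2\log\dfrac{n}{2(n-t)},&n/2\leq t<n.\end{cases}
\end{align*}
Its derivative is $4t$ on the first interval and $n^2/(n-t)\geq4t$ on the second. So $J$ is convex and continuously differentiable, and $(\Lambda_N^2)'\leq1/2$. For $L,L'\geq0$ we have
\begin{gather}
\Lambda_N(L+L')^2\leq\Lambda_N(L)^2+L'/2,\label{eq: Lam1}\\
\min\{\sqrt{L/2},N/4\}\leq\Lambda_N(L)\leq\min\{\sqrt{L/2},N/2\},\label{eq: Lam2}\\
0\leq\Lambda_{N+1}(L)-\Lambda_N(L)\leq1/2.\label{eq: Lam3}
\end{gather}
To see \eqref{eq: Lam3}, regard $N$ as real and put $x=L/N^2$. The derivative in $N$ is $0$ for $x\leq1/8$, and it is $\frac12-\frac14(1+8x)e^{1/2-4x}\in[0,\frac12]$ for $x\geq1/8$.

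\begin{theorem}
\label{Thm: Tails}
Let $N=2n$ be even, let $\chi$ be a random balanced coloring, and let $L\geq0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every projection $P$, \ $\bb P\big[|T_P(\chi)|>\Lambda_N(L)+1\big]\leq2e^{-L}$.
\item If $n\geq2$ and $P$ has rank $n-1$, then $\bb P\big[T_P(\chi)\geq\Lambda_N(L)-4\big]\geq\frac34e^{-L}$.
\end{enumerate}
\end{theorem}

The starting point is the law of a corner of a random projection, which we state for $\chi$ in place of $(\chi+I)/2$.

\begin{proposition}[{Collins~\cite[Section 2]{Collins}}]
\label{prop: Jacobi}
Let $\chi$ be a random balanced coloring of $\bb C^{2n}$ and let $1\leq r\leq n$. The eigenvalues $x_1,\dots,x_r$ of the compression of $\chi$ to a fixed $r$-dimensional subspace have joint density on $[-1,1]^r$ proportional to
$\prod_{i<j}(x_i-x_j)^2\prod_j(1-x_j^2)^{n-r}$.
\end{proposition}

The key lemma bounds the variance of $T_P(\chi)=\sum_jx_j$ under exponential tilting.

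\begin{lemma}
\label{lem: Variance}
Let $\chi$ be a random balanced coloring of $\bb C^{2n}$, let $P$ have rank $r$ with $1\leq r\leq n-1$, and put $\psi(\lambda)=\log\bb E\,e^{\lambda T_P(\chi)}$. Then
\begin{align*}
\psi''(\lambda)\leq\min\Big\{\frac14,\frac{n^2}{\lambda^2}\Big\}\qquad\text{for all }\lambda>0.
\end{align*}
\end{lemma}
\begin{proof}
Put $\alpha=n-r\geq1$ and $v=\psi''$. The function $\psi$ is smooth and even, so $\psi'(0)=0$. The identities in the first three steps are due to Basor, Chen and Ehrhardt, and \eqref{eq: ODE} is a rearrangement of their Painlev\'e~V equation~\cite[(5.7)]{BCE}. We derive them here to fix the normalization and the signs that we need.

\medskip\noindent\textbf{Step 1: orthogonal polynomials.}
Write $\av f=\int_{-1}^1f(x)(1-x^2)^\alpha e^{\lambda x}\,dx$. Let $\pi_j$ be the monic orthogonal polynomials for this weight, and put $h_j=\langle\pi_j^2\rangle$ and $b_j=\langle x\pi_j^2\rangle/h_j$. By Proposition~\ref{prop: Jacobi} and the expansion of the Vandermonde determinant in the $\pi_j$, the function $e^{\psi}$ is a constant multiple of $h_0\cdots h_{r-1}$. Since $\partial_\lambda\pi_j$ has degree less than $j$, we have $\partial_\lambda h_j=b_jh_j$. Thus $\psi'=b_0+\dots+b_{r-1}$, and the three-term recurrence gives $\pi_r=x^r-\psi'x^{r-1}+\cdots$. Differentiating $\av{\pi_r\pi_{r-1}}=0$ in $\lambda$ yields $-\psi''h_{r-1}+h_r=0$. Hence
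\begin{align}
\label{eq: Toda}
v=h_r/h_{r-1},\qquad v'=v(b_r-b_{r-1}).
\end{align}
Let $p=\pi_r/\sqrt{h_r}$, $q=\pi_{r-1}/\sqrt{h_{r-1}}$ and $a=\sqrt v$. Then $a=\av{xpq}$, so $0<v<1$ by the Cauchy--Schwarz inequality. Comparing leading coefficients gives
\begin{align*}
\av{xp\,\partial_xp}=r,\qquad \av{xq\,\partial_xq}=r-1,\qquad a\av{q\,\partial_xp}=r,\qquad a\av{xq\,\partial_xp}=\psi'.
\end{align*}

\medskip\noindent\textbf{Step 2: the bound $v<n^2/\lambda^2$.}
For $\epsilon=\pm1$ define
\begin{align*}
A_\epsilon=\alpha\av{\frac{p^2}{1-\epsilon x}}>0,\qquad B_\epsilon=\alpha\av{\frac{q^2}{1-\epsilon x}}>0,\qquad u_\epsilon=\alpha a\av{\frac{pq}{\epsilon-x}}.
\end{align*}
Put $\hat p=\av{p/(\epsilon-x)}$ and $\hat q=\av{q/(\epsilon-x)}$. For a polynomial $f$, the quotient $(f(x)-f(\epsilon))/(\epsilon-x)$ is a polynomial of degree one less, with the opposite leading coefficient. Orthogonality therefore gives
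\begin{align*}
A_\epsilon=\alpha\epsilon p(\epsilon)\hat p,\qquad B_\epsilon=\alpha\epsilon q(\epsilon)\hat q,\qquad u_\epsilon=\alpha aq(\epsilon)\hat p=\alpha ap(\epsilon)\hat q-\alpha.
\end{align*}
All zeros of $p$ and $q$ lie in $(-1,1)$, so $q(\epsilon)/p(\epsilon)$ has sign $\epsilon$. Consequently
\begin{align}
\label{eq: Product}
u_\epsilon>0,\qquad vA_\epsilon B_\epsilon=u_\epsilon(u_\epsilon+\alpha).
\end{align}
The weight vanishes at $\pm1$. Integration by parts gives, for each polynomial $f$,
\begin{align*}
\alpha\av{\frac f{1-x}}-\alpha\av{\frac f{1+x}}&=\av{\partial_xf}+\lambda\av f,\\
\alpha\av{\frac f{1-x}}+\alpha\av{\frac f{1+x}}&=\av{x\,\partial_xf}+(2\alpha+1)\av f+\lambda\av{xf}.
\end{align*}
Taking $f=p^2$, $q^2$ and $apq$, we obtain
\begin{align}
\label{eq: Linear}
\begin{aligned}
A_+-A_-&=\lambda,\qquad& A_++A_-&=2n+1+\lambda b_r,\\
B_+-B_-&=\lambda,& B_++B_-&=2n-1+\lambda b_{r-1},\\
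u_++u_-&=r,& u_+-u_-&=\psi'+\lambda v.
\end{aligned}
\end{align}
Thus $A_+,B_+>\lambda$ and $u_+<r$. By \eqref{eq: Product}, $\lambda^2v<r(r+\alpha)<n^2$.

\medskip\noindent\textbf{Step 3: the differential equation.}
Put $y=v+\psi'/\lambda>0$. By \eqref{eq: Toda} and \eqref{eq: Linear},
\begin{align*}
v(A_+-B_+)=v+\tfrac12\lambda v'.
\end{align*}
Subtracting the two identities in \eqref{eq: Product} gives $v\lambda(A_++B_+-\lambda)=n\lambda y$, that is,
\begin{align*}
v(A_++B_+)=ny+\lambda v.
\end{align*}
Also $2u_+=r+\lambda y$, so $4vA_+B_+=(n+\lambda y)^2-\alpha^2$. Substituting these three expressions into $(A_+-B_+)^2=(A_++B_+)^2-4A_+B_+$, we arrive at
\begin{align}
\label{eq: ODE}
\big(v+\tfrac12\lambda v'\big)^2=(y^2-v)(n^2-\lambda^2v)+\alpha^2v.
\end{align}

\medskip\noindent\textbf{Step 4: a maximum principle.}
By Step 2, $v\to0$ as $\lambda\to\infty$, so $v$ attains its maximum on $[0,\infty)$. Suppose it does so at some $\lambda>0$. At this point $v'=0$ and $v''\leq0$. Since $\psi'/\lambda$ is the average of $v$ over $[0,\lambda]$, we also have $y'=(v-\psi'/\lambda)/\lambda\geq0$. Equation \eqref{eq: ODE} becomes
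\begin{align*}
(y^2-v)(n^2-\lambda^2v)=v(v-\alpha^2),
\end{align*}
which is negative because $0<v<1\leq\alpha^2$. By Step 2, $y^2<v$. Differentiating \eqref{eq: ODE} at the same point gives
\begin{align*}
\lambda vv''=2yy'(n^2-\lambda^2v)+2\lambda v(v-y^2)>0,
\end{align*}
a contradiction. So the maximum is $v(0)$. Letting $\lambda\to0$ in \eqref{eq: ODE}, where $y\to2v(0)$, we find $v(0)=(n^2-\alpha^2)/(4n^2-1)<1/4$.
\end{proof}

The upper bound in Lemma~\ref{lem: Variance} has integral $n$ over $(0,\infty)$, while $\psi''$ has integral $r$. For $r=n-1$ the bound must therefore be almost an equality, and this is the source of the lower estimate in Theorem~\ref{Thm: Tails}.

\begin{proof}[Proof of Theorem~\ref{Thm: Tails}]
Write $T=T_P(\chi)$, and let $r$ be the rank of $P$. Define $\Psi$ on $[0,\infty)$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''=\min\{1/4,n^2/\lambda^2\}$. Then $\Psi'(\lambda)=\lambda/4$ for $\lambda\leq2n$, and $\Psi'(\lambda)=n-n^2/\lambda$ for $\lambda\geq2n$. So $\Psi'$ is the inverse function of $J'$, and
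\begin{align}
\label{eq: Legendre}
J(s)=\lambda s-\Psi(\lambda)\qquad\text{for }\lambda=J'(s).
\end{align}
Put $t=\Lambda_N(L)$.

(i) If $1\leq r\leq n-1$, then $\psi\leq\Psi$ by Lemma~\ref{lem: Variance}. Markov's inequality, \eqref{eq: Legendre} and symmetry give $\bb P[|T|>t]\leq2e^{-J(t)}=2e^{-L}$. The case $r=0$ is trivial, and the case $r>n$ follows from $T_{I-P}(\chi)=-T_P(\chi)$. If $r=n$, removing one dimension from the range of $P$ changes $T$ by at most $1$.

(ii) If $t\leq2$, apply Chebyshev's inequality with $\bb ET=0$ and $\mathrm{Var}\,T\leq1/4$. Suppose $t>2$. By Proposition~\ref{prop: Jacobi}, the essential supremum of $T$ is $n-1$, and this is the limit of $\psi'$ at infinity. The function $\Psi'-\psi'$ is nondecreasing, vanishes at $0$ and tends to $1$. Hence
\begin{align*}
\Psi'-1\leq\psi'\leq\Psi',\qquad\psi(\lambda)\geq\Psi(\lambda)-\lambda.
\end{align*}
Let $s=t-2$ and $\lambda=J'(s)$. Under the probability measure $e^{\lambda T-\psi(\lambda)}d\bb P$, the variable $T$ has mean in $[s-1,s]$ and variance at most $1/4$. So it lies in $[s-2,s+1]$ with probability at least $3/4$. Returning to $\bb P$, and using \eqref{eq: Legendre} and the convexity of $J$, we get
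\[
\bb P[T\geq t-4]\geq\tfrac34e^{\psi(\lambda)-\lambda(s+1)}\geq\tfrac34e^{-J(s)-2J'(s)}\geq\tfrac34e^{-J(t)}.\qedhere
\]
\end{proof}

\section{General Bounds}
\label{Sec: General}
In this section $\Lambda=\Lambda_N(\log M)$.

\subsection{Proof of the Upper Bound in Theorem~\ref{Thm: Main}}

\begin{proof}[Proof of Theorem~\ref{Thm: Main}(i)]
Let $|\cl P|\leq M$. Suppose first that $N$ is even, and let $\chi$ be a random balanced coloring. By \eqref{eq: Lam1}, $\Lambda_N(\log(8M))\leq\Lambda+2$. By \eqref{eq: Mean}, $\bb E\,C_P(\chi)\leq N/4+1$ for every $P$. Theorem~\ref{Thm: Tails}(i) and \eqref{eq: Conc} now show that each of the inequalities
\begin{align*}
|T_P(\chi)|\leq\Lambda+3,\qquad C_P(\chi)\leq\frac N4+1+\sqrt{\log(8M)/c_0}
\end{align*}
fails with probability at most $1/(4M)$. With probability at least $1/2$, both hold for all $P\in\cl P$. Since also $C_P(\chi)\leq N$, it follows from \eqref{eq: Lam2} that
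\begin{align}
\label{eq: Both}
|T_P(\chi)|\leq\Lambda+O(1),\qquad C_P(\chi)\leq\frac N4+O(\Lambda+1)\qquad(P\in\cl P).
\end{align}
If $N$ is odd, apply this to the projections $P\oplus0$ in $\bb C^{N+1}$. Lemma~\ref{lem: Stable}(ii) and \eqref{eq: Lam3} then give a coloring of $\bb C^N$ satisfying \eqref{eq: Both}. In either case, \eqref{eq: Both} implies (i).
\end{proof}

\subsection{Proof of the Lower Bounds in Theorem~\ref{Thm: Main}}

We use the standard volume bound: a subset of a ball of radius $\rho$ in a $d$-dimensional real normed space contains a $\delta$-net of size at most $(1+2\rho/\delta)^d$. The random systems below are closed under $P\mapsto I-P$. This lets us handle unbalanced colorings through the identity
\begin{align}
\label{eq: Complement}
T_P(\chi)+T_{I-P}(\chi)=\tr\chi.
\end{align}

\begin{proof}[Proof of Theorem~\ref{Thm: Main}(iii)]
We may assume $M\geq2$. Let $k=\lfloor M/2\rfloor$, and let $P_1,\dots,P_k$ be independent uniform projections of rank $\lfloor N/2\rfloor$. Denote by $Z(X,Y)$ the centered average in \eqref{eq: Conc}; it is bilinear in $X$ and $Y$. The fractional colorings have a $1/4$-net in the operator norm of size at most $9^{N^2}$. By \eqref{eq: Conc} and the union bound, some realization has $|Z|=O(N/\sqrt k)$ on all pairs of net points. By bilinearity, the maximum of $|Z|$ over all pairs of fractional colorings is at most twice its maximum over the net.

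Fix this realization, and let $\chi$ be any coloring, with trace $\tau$. By \eqref{eq: Mean} and \eqref{eq: Complement}, the average of $\chi(P)^2$ over the $2k$ projections $P_i$, $I-P_i$ is at least
\begin{align*}
\frac{\tau^2}4+\frac{N^2-\tau^2}{4N}-|Z(\chi,\chi)|\geq\frac N4-O\Big(\frac N{\sqrt M}\Big).
\end{align*}

Now let $M\geq2N$. Take a Sylvester--Hadamard matrix whose order lies in $(N,2N]$, and keep $N$ of its nonconstant columns. Each row $(\epsilon_1,\dots,\epsilon_N)$ defines a projection $P=\diag((1+\epsilon_j)/2)$. For a uniformly chosen row, the signs $\epsilon_j$ are unbiased and pairwise independent. So the average of $\chi(P)^2$ over the rows is
\[
\frac14\Big(\tau^2+\sum_j\chi_{jj}^2\Big)+\frac14\sum_{i\neq j}|\chi_{ij}|^2=\frac{\tau^2+N}4\geq\frac N4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm: Main}(ii)]
Put $\ell=\log(7N^2\log(3N))$ and $L=\log M-\ell$. If $N\leq3$ or $L<0$, then $\Lambda^2=O(\log N)$, and (iii) suffices. Otherwise let $n=\lfloor N/2\rfloor\geq2$ and $t=\Lambda_{2n}(L)$. By \eqref{eq: Lam1} and \eqref{eq: Lam3},
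\begin{align}
\label{eq: tLam}
t\leq\Lambda,\qquad t^2\geq\Lambda^2-\Lambda-\ell/2.
\end{align}

We first work in $\bb C^{2n}$. Say that a projection $P$ \emph{catches} a traceless coloring $\chi$ if
\begin{align*}
T_P(\chi)\geq t-4\qquad\text{and}\qquad C_P(\chi)\geq\frac n2-1-\sqrt{(L+\log8)/c_0}.
\end{align*}
Since $C_P(\chi)\geq0$, the second inequality and \eqref{eq: Lam2} imply $C_P(\chi)\geq n/2-O(t+1)$. If $P$ is uniform of rank $n-1$, then $\bb E\,C_P(\chi)\geq n/2-1$ by \eqref{eq: Mean}. By Theorem~\ref{Thm: Tails}(ii) and \eqref{eq: Conc}, such a $P$ catches a given $\chi$ with probability at least $\frac34e^{-L}-\frac14e^{-L}=\frac12e^{-L}$.

Choose a $1$-net of the traceless colorings in the norm $\|\cdot\|_1$, of size at most $(1+4n)^{4n^2}\leq(3N)^{N^2}$. Take $k=\lfloor M/2\rfloor\geq M/3$ independent uniform projections $P_i$ of rank $n-1$. The probability that some net point is caught by none of them is at most
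\begin{align*}
(3N)^{N^2}\exp\big(-\tfrac16Me^{-L}\big)=(3N)^{-N^2/6}<1.
\end{align*}
Fix a realization in which every net point is caught, and let $\cl P=\{P_i,I-P_i:1\leq i\leq k\}$.

Let $\chi$ be any coloring of $\bb C^{2n}$. Changing its sign if necessary, we may assume that $\tr\chi=2d$ for an integer $d\geq0$. Flip $d$ of its positive eigenvalues to get a traceless coloring $\chi_0$. Then $\chi-\chi_0$ is positive semidefinite and has trace norm $2d$. Let $P_i$ catch a net point at distance at most $1$ from $\chi_0$. By Lemma~\ref{lem: Stable}(i),
\begin{align*}
T_{P_i}(\chi)\geq T_{P_i}(\chi_0)\geq t-5,\qquad C_{I-P_i}(\chi)=C_{P_i}(\chi)\geq\frac n2-O(t+1)-4d.
\end{align*}
Put $s=\max\{t,d\}$. By \eqref{eq: Complement}, some $P\in\{P_i,I-P_i\}$ satisfies
\begin{align}
\label{eq: Caught}
|T_P(\chi)|\geq s-O(1),\qquad C_P(\chi)\geq\frac N4-O(s+1).
\end{align}
If $N$ is odd, replace each $P\in\cl P$ by $P\oplus0$. Lemma~\ref{lem: Stable}(ii) shows that every coloring of $\bb C^N$ again satisfies \eqref{eq: Caught} for some $P\in\cl P$ and some $s\geq t$.

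In both cases $\chi(P)^2\geq N/4+s^2-K(s+1)$ for an absolute constant $K$. For $s\geq t\geq0$ we have $s^2-Ks\geq t^2-Kt-K^2/4$. Together with \eqref{eq: tLam}, this proves (ii).
\end{proof}

\begin{proof}[Proof of \eqref{eq: Main}]
Write $Q=Q(N,M)$ and $F=\sqrt{N/4+\Lambda^2}$. If $M<2N$, then $\Lambda^2=O(\log N)$. So parts (i)--(iii) give $|Q^2-F^2|=O(\Lambda+\log N+N/\sqrt M)$ for all $M$. It remains to use $|Q-F|\leq|Q^2-F^2|/F$ and $F\geq\max\{\Lambda,\sqrt N/2\}$.
\end{proof}

\section{Quantum Discrepancy of Small Systems}
\label{Sec: Small}

\subsection{Proof of Theorem~\ref{Thm: Gain}}

Let $\cl P=\{P_1,\dots,P_M\}$, and assume throughout this subsection that
\begin{align}
\label{eq: Range}
M^{5/4}\log(2M)\leq10^{-7}N.
\end{align}
Put $R_i=2P_i-I$ and $S_i(X)=\tr(XR_iXR_i)$. For a coloring $\chi$,
\begin{align}
\label{eq: CS}
C_{P_i}(\chi)=\tfrac18\|[\chi,R_i]\|_2^2=\tfrac14\big(N-S_i(\chi)\big).
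\end{align}
We must make every $S_i$ large and every $T_{P_i}$ small. We move through fractional colorings and freeze each eigenvalue when it reaches $\pm1$. This is a matrix form of the iterations of Beck and Fiala~\cite{BeckFiala} and Lovett and Meka~\cite{LovettMeka}. As in Bansal's algorithm~\cite{Bansal}, the directions are Gaussian vectors whose covariance solves a semidefinite problem.

\begin{lemma}
\label{lem: Gauss}
Let $W_1,\dots,W_M$ be self-adjoint operators of norm at most $1$ on a real Euclidean space. Suppose that $0\preceq\Sigma\preceq I/k$, $\tr\Sigma=1$, and $\tr(\Sigma W_i)\geq\theta$ for all $i$. Then some unit vector $Y$ satisfies $\langle Y,W_iY\rangle\geq\theta-8\log(2M)/\sqrt k$ for all $i$.
\end{lemma}
\begin{proof}
Let $\beta=\theta-8\log(2M)/\sqrt k$. We have $\beta\leq1$, and we may assume $\beta\geq-1$. The operator $D_i=\Sigma^{1/2}(W_i-\beta I)\Sigma^{1/2}$ satisfies $\tr D_i\geq8\log(2M)/\sqrt k$ and $\|D_i\|_2\leq2\|\Sigma\|_2\leq2/\sqrt k$. Let $g$ be a standard Gaussian vector and $s=\sqrt k/8$. Since $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$,
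\begin{align*}
\bb P[\langle g,D_ig\rangle\leq0]\leq\bb E\,e^{-s\langle g,D_ig\rangle}=\det(I+2sD_i)^{-1/2}\leq e^{-s\tr D_i+2s^2\|D_i\|_2^2}\leq\frac{e^{1/8}}{2M}.
\end{align*}
So some $g$ has $\langle g,D_ig\rangle>0$ for all $i$. Take $Y=\Sigma^{1/2}g/\|\Sigma^{1/2}g\|$.
\end{proof}

For a subspace $E\subseteq\bb C^N$, let $\cl H(E)$ be the real Euclidean space of Hermitian matrices supported on $E$, with inner product $\tr(XY)$. Put $m_0=1000M^{3/4}$, and note that $m_0\leq3N/4$ by \eqref{eq: Range}. The next proof finds positive eigenvalues from a nonnegative third moment, an idea known from the study of graph spectra~\cite{BRST,RST}.

\begin{lemma}
\label{lem: Direction}
Let $\dim E=m$, and let $V\subseteq\cl H(E)$ be a subspace of codimension at most $3M$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $m\geq m_0$, some $Y\in V$ with $\|Y\|_2=1$ has $S_i(Y)\geq-1/(32\sqrt M)$ for all $i$.
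\item If $m\geq3N/4$, some $Y\in V$ with $\|Y\|_2=1$ has $S_i(Y)\geq1/(4\sqrt M)$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A_i$ be the compression of $R_i$ to $E$, and define $W_iY=A_iYA_i$ on $\cl H(E)$. The operator $W_i$ is self-adjoint, has norm at most $1$, and satisfies $\langle Y,W_iY\rangle=S_i(Y)$. For any operator $B$ on $E$, the map $Y\mapsto BYB^*$ has trace $|\tr B|^2$ on $\cl H(E)$, since its complexification is $B\otimes\overline B$. Hence every product of the $W_i$ has nonnegative trace.

(i) Let $k=\dim V\geq m^2/2$. The compression of $W_i$ to $V$ has trace at least $-3M$. Lemma~\ref{lem: Gauss}, applied on $V$ with $\Sigma=I/k$, gives a unit $Y$ with
\begin{align*}
S_i(Y)\geq-\frac{6M}{m^2}-\frac{12\log(2M)}m\geq-\frac1{32\sqrt M}.
\end{align*}
The last step uses $m\geq m_0$ and $\log(2M)\leq2M^{1/4}$.

(ii) Since $R_i$ is unitary, $\tr A_i^2\geq m-(N-m)\geq2m/3$. Put $\theta=1/(3\sqrt M)$, and let $\Phi=\sum_iw_iW_i$ be any convex combination. Then
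\begin{align*}
\tr\Phi^3\geq0,\qquad\tr\Phi^2\geq\sum_iw_i^2\tr^2(A_i^2)\geq4\theta^2m^2.
\end{align*}
For $f(x)=(x-\theta)(x+2\theta)^2=x^3+3\theta x^2-4\theta^3$, this gives $\tr f(\Phi)\geq8\theta^3m^2$. We have $f\leq0$ on $[-1,\theta]$ and $f\leq2$ on $[\theta,1]$. So $\Phi$ has at least $4\theta^3m^2\geq N^2/(12M^{3/2})$ eigenvalues above $\theta$. By interlacing, compression to $V$ reduces this number by at most $3M$. By \eqref{eq: Range}, at least $k=\lceil N^2/(25M^{3/2})\rceil$ such eigenvalues remain.

Let $\cl K$ be the compact convex set of operators $\Sigma$ on $V$, extended by zero, with $0\preceq\Sigma\preceq I/k$ and $\tr\Sigma=1$. We have shown that $\max_{\Sigma\in\cl K}\tr(\Sigma\Phi)\geq\theta$ for every convex combination $\Phi$. By the minimax theorem, a single $\Sigma\in\cl K$ satisfies $\tr(\Sigma W_i)\geq\theta$ for all $i$. Lemma~\ref{lem: Gauss} and \eqref{eq: Range} give a unit $Y\in V$ with
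\[
S_i(Y)\geq\frac1{3\sqrt M}-\frac{40M^{3/4}\log(2M)}N\geq\frac1{4\sqrt M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm: Gain}]
Start with $X=0$. Given a fractional coloring $X$, let $E$ be the span of its eigenvectors with eigenvalues in $(-1,1)$, and let $m=\dim E$. Stop if $m<m_0$. Otherwise, let $V$ consist of the $Y\in\cl H(E)$ which satisfy the $2M+1$ real linear conditions
\begin{align*}
\tr(YX)=0,\qquad\tr(YP_i)=0,\qquad\tr(YR_iXR_i)=0\qquad(1\leq i\leq M).
\end{align*}
Choose $Y\in V$ by Lemma~\ref{lem: Direction}, using part (ii) if $m\geq3N/4$ and part (i) otherwise. Replace $X$ by $X+sY$, where $s>0$ is maximal subject to $\|X+sY\|_\infty\leq1$. This does not change $X$ on $E^\perp$, and it creates a new eigenvalue $\pm1$, so $m$ decreases. By the linear conditions, the step leaves $T_{P_i}(X)$ unchanged, adds $s^2$ to $\tr X^2$, and adds $s^2S_i(Y)$ to $S_i(X)$.

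When $m$ first drops below $3N/4$, we have $\tr X^2\geq N/4$. So the sum of $s^2$ over the steps which use part (ii) is at least $N/4$. The sum over all steps is at most $N$. The final $X$ therefore satisfies, for all $i$,
\begin{align*}
T_{P_i}(X)=0,\qquad S_i(X)\geq\frac N{16\sqrt M}-\frac N{32\sqrt M}=\frac N{32\sqrt M}.
\end{align*}

Fewer than $m_0$ eigenvalues $x_j$ of $X$ lie in $(-1,1)$. Let $e_j$ be corresponding orthonormal eigenvectors. Replace the $x_j$ by independent random signs $\xi_j$ with $\bb E\xi_j=x_j$, and call the resulting coloring $\chi$. Then $T_{P_i}(\chi)=\sum_j(\xi_j-x_j)\langle e_j,P_ie_j\rangle$. By Hoeffding's inequality and the union bound, some outcome has $T_{P_i}(\chi)^2\leq2m_0\log(4M)$ for all $i$. Also $|S_i(\chi)-S_i(X)|\leq2\|\chi-X\|_1\leq4m_0$. By \eqref{eq: CS},
\begin{align*}
\chi(P_i)^2\leq\frac N4-\frac N{128\sqrt M}+m_0\big(1+2\log(4M)\big).
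\end{align*}
The last term is at most $6000M^{3/4}\log(2M)\leq6\cdot10^{-4}N/\sqrt M$, which proves the upper bound. The matching lower bound is Theorem~\ref{Thm: Main}(iii).
\end{proof}

\subsection{Proof of Theorem~\ref{Thm: Order}}

We encode a quantum expander in three projections. The following uniform version of a theorem of Hastings~\cite{Hastings} is a consequence of Pisier's estimate~\cite[(4.6)]{Pisier}.

\begin{proposition}
\label{prop: Expander}
There is an integer $d$ such that, for every $m$, some unitaries $U_1,\dots,U_d$ on $\bb C^m$ satisfy $\|\frac1d\sum_jU_jXU_j^*\|_2\leq\frac12\|X\|_2$ for all traceless $X$.
\end{proposition}

By the triangle inequality, these unitaries satisfy, for every $m\times m$ matrix $X$,
\begin{align}
\label{eq: Poincare}
\Big\|X-\frac{\tr X}mI\Big\|_2\leq2\max_j\|[X,U_j]\|_2.
\end{align}

\begin{proof}[Proof of Theorem~\ref{Thm: Order}]
If $P$ has rank one, then $C_P(\chi)=1-T_P(\chi)^2$, so $\chi(P)=1$. Thus $Q(N,M)\geq1$ for all $N$ and $M$.

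\medskip\noindent\textbf{Two projections.}
By Jordan's lemma, $\bb C^N$ is an orthogonal sum of subspaces which are invariant under $P_1$ and $P_2$, and on which both have rank at most one. Let $\chi=\pm I$ on each subspace, so that both commutators vanish. Each subspace contributes $\pm(1,1)$, $\pm(1,0)$, $\pm(0,1)$ or $0$ to $(T_{P_1},T_{P_2})$. Cancel subspaces of the same type in pairs. At most one of each type is left. Give type $(1,1)$ the sign $+$ and the others the sign $-$. Then $|T_{P_1}|,|T_{P_2}|\leq1$, so $Q(N,2)\leq1$.

\medskip\noindent\textbf{Three projections.}
Let $k=d+2$, and suppose first that $N=2km$. For $0\preceq H\preceq I$ on $\bb C^{km}$, the matrix
\begin{align*}
\Pi(H)=\begin{pmatrix}H&G\\G&I-H\end{pmatrix},\qquad G=\sqrt{H-H^2},
\end{align*}
is a projection in $\bb C^N$. View matrices on $\bb C^{km}$ as $k\times k$ arrays of $m\times m$ blocks. Let $Z$ be the Hermitian matrix whose only nonzero blocks on or above the diagonal are $Z_{1j}=I$ for $2\leq j\leq k$ and $Z_{2,j+2}=U_j$ for $1\leq j\leq d$. Then $\|Z\|_\infty\leq k$. Put $P_i=\Pi(H_i)$, where
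\begin{align*}
H_1=I,\qquad H_2=\frac1k\diag(I,2I,\dots,kI),\qquad H_3=\frac12I+\frac1{2k}Z.
\end{align*}

Let $\chi$ be a coloring and $\eta=\max_i\chi(P_i)$. Let $X$ and $B$ be its upper left and upper right blocks of size $km$. Then $\|B\|_2^2=C_{P_1}(\chi)\leq\eta^2$. The upper left block of $[\chi,\Pi(H)]$ is $[X,H]+BG-GB^*$, so $\|[X,H_i]\|_2=O(\eta)$ for $i=2,3$.

The bound for $H_2$ shows that $X$ is within $O(\eta)$, in the norm $\|\cdot\|_2$, of its block diagonal part $\diag(X_1,\dots,X_k)$. The bound for $H_3$ then gives $\|X_1-X_j\|_2=O(\eta)$ for $j\leq k$, and $\|X_2U_j-U_jX_{j+2}\|_2=O(\eta)$ for $j\leq d$. Hence $\|[X_1,U_j]\|_2=O(\eta)$. By \eqref{eq: Poincare}, $X$ is within $O(\eta)$ of a scalar matrix. On the other hand, its squared distance from the scalar matrices is
\begin{align*}
\|X\|_2^2-\frac{\tr^2X}{km}=km-C_{P_1}(\chi)-\frac{T_{P_1}(\chi)^2}{km}\geq km-\eta^2.
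\end{align*}
Therefore $\eta=\Omega(\sqrt N)$.

For general $N\geq2k$, take $m=\lfloor N/(2k)\rfloor$. Lemma~\ref{lem: Stable}(ii) gives $Q(N,3)\geq Q(2km,3)-4k$. Together with $Q(N,3)\geq1$, this proves $Q(N,3)=\Omega(\sqrt N)$ for all $N$.

\medskip\noindent\textbf{All $M\geq3$.}
By \eqref{eq: Lam2}, the main term $F=\sqrt{N/4+\Lambda_N(\log M)^2}$ has order $\min\{N,\sqrt{N+\log M}\}$. Theorem~\ref{Thm: Main} gives $Q(N,M)=O(F)$. It also gives $Q(N,M)\geq F/2$ when both $N$ and $M$ exceed a suitable absolute constant. In the remaining cases $F=O(\sqrt N)$, and $Q(N,M)\geq Q(N,3)=\Omega(\sqrt N)$.
\end{proof}

\section{Concluding Remarks}
\label{Sec: Conc}

For $M\geq N$, Theorem~\ref{Thm: Main} shows that the random coloring of~\cite{ARR}, with one eigenvalue rounded when $N$ is odd, is optimal in the worst case up to an additive constant. This contrasts with the classical problem at $M=N$, where Spencer's theorem improves on the random coloring by a factor of order $\sqrt{\log N}$.

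Some finer questions remain open. For fixed $M\geq3$ we have determined only the order of $Q(N,M)$, and we do not know whether $Q(N,M)^2/N$ converges. The deficit $N/4-Q(N,M)^2$ has order $N/\sqrt M$ for $M\leq c(N/\log N)^{4/5}$ and is nonpositive for $M\geq2N$, but we do not know its order in between. Finally, for $M$ polynomial in $N$, it would be interesting to close the gap of order $\log N$ between the bounds on $Q(N,M)^2$ in Theorem~\ref{Thm: Main}(i) and (ii).

\end{document}
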